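# Weight-Preserving PLS-Completeness and the Limits of Approximate Local Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orlin, Punnen, and Schulz showed that an ε-local optimum of any linear combinatorial optimization problem in PLS can be found in time $1/\varepsilon$ times a polynomial in the input size. We ask whether knowledge of the problem can reduce $1/\varepsilon$ to $\varepsilon^{-\theta}$ for some $\theta<1$. We consider MAX CUT on graphs of sufficiently large constant degree and MAX 2SAT with flips, GRAPH PARTITIONING with swaps, and the metric TSP with $k$-opt for sufficiently large fixed $k$. We prove that such an improvement for any one of them would carry over to every linear problem in PLS. It is impossible if the randomized Strong Exponential Time Hypothesis holds and incrementally verifiable computation exists. The proofs rest on new PLS-reductions that enlarge the range of the objective function only by a factor polynomial in the instance size. For MAX CUT we also give an unconditional, nearly tight bound for algorithms that move by flips from a given cut and never lose much weight.

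## 1. Introduction

In a *linear combinatorial optimization problem*, the feasible solutions are subsets $S$ of an $n$-element ground set, and the objective is $c(S)=\sum_{e\in S}c_e$ for arbitrary nonnegative integers $c_e$. Each feasible $S$ has a neighborhood $N(S)$ that does not depend on $c$. The problem lies in the class PLS of Johnson, Papadimitriou, and Yannakakis (1988) if one can, in polynomial time, construct a feasible solution, test feasibility, and find a better neighbor whenever there is one. The routine for the last task is called IMPROVE.

Let $0<\varepsilon<1$. A solution $S$ of a minimization problem is an *ε-local optimum* if $c(S)\le(1+\varepsilon)c(S')$ for all $S'\in N(S)$. For maximization, the condition is $c(S)\ge(1-\varepsilon)c(S')$. We say that a problem *has exponent* $\theta$ if an ε-local optimum can be computed in time $\varepsilon^{-\theta}$ times a polynomial in the encoding length of the instance and of $\varepsilon$.

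Orlin, Punnen, and Schulz (2004) proved that every linear problem in PLS has exponent 1. They gave two reasons to regard the dependence on $\varepsilon$ as best possible. A running time polynomial in $\log(1/\varepsilon)$ would yield exact local optima in polynomial time, and exact local optima require exponential time when the problem is hidden behind oracles. Neither reason excludes exponent $1/2$, or even every positive exponent, for MAX CUT or the TRAVELING SALESPERSON PROBLEM (TSP), where an algorithm sees the whole instance.

We compare these concrete problems with local search in its least structured form. An instance of SINK is a Boolean circuit that computes two functions
$$\sigma:\{0,1\}^m\to\{0,1\}^m,\qquad v:\{0,1\}^m\to\{0,\dots,2^\ell-1\}.$$
Its *size* $s$ counts inputs, gates, and outputs, and its *range* is $W=2^\ell$. The task is to find a *sink*, that is, a point $x$ with $v(\sigma(x))\le v(x)$. Iterating $\sigma$ finds one within $W$ steps. We say that SINK has exponent $\theta$ if it can be solved in time $s^{O(1)}W^\theta$.

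**Related Work.** Schäffer and Yannakakis (1991) proved PLS-completeness for MAX CUT and MAX 2SAT with flips and for GRAPH PARTITIONING with swaps. Elsässer and Tscheuschner (2011) did so for MAX CUT of degree five. For the TSP with $k$-opt, see Krentel (1989) and Heimann, Hoang, and Hougardy (2024, 2026). The circuit simulations behind these results use weights that grow geometrically from gate to gate. The weights are therefore exponential in the size of the circuit even when its range is small, and exponents are not preserved.

Monien and Tscheuschner (2010), Michel and Scott (2024), and Kaznatcheev and Volgering (2026) constructed instances on which all improving flip sequences from a given start are exponentially long. Such examples do not constrain other algorithms. Bitansky and Gerichter (2020) derived hardness of PLS from incrementally verifiable computation and the randomized Exponential Time Hypothesis. Our Lemma 3.3 is a quantitative version of their argument. The new step is to carry a sharp exponent from circuits to the classical problems.

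**Our Results.** In Section 2 we reduce SINK to MAX CUT on a graph with $O(s)$ vertices, bounded degree, and total weight $O(s^8W)$. The essential point is that this bound is linear in $W$.

In Section 3 we deduce that bounded-degree MAX CUT has exponent $\theta$ if and only if SINK does, and if and only if every linear problem in PLS does. Under the two assumptions named in the abstract, no exponent below 1 is possible, whatever the algorithm. Some assumption is unavoidable at present, since the conclusion implies that PLS is not solvable in polynomial time.

In Section 4 we extend these results to MAX 2SAT, GRAPH PARTITIONING, and the metric TSP with $k$-opt for sufficiently large fixed $k$. We also prove two lower bounds for restricted algorithms, neither of which uses cryptography. We do not try to minimize the degree or $k$.

## 2. A Weight-Preserving Reduction to Max Cut

We first build a quadratic function of 0/1 variables whose local maxima under single flips reveal sinks. As in Krentel (1989) and Schäffer and Yannakakis (1991), copies of a circuit take turns computing the next solution. We encode a computation by local assignments with pairwise conflicts, as in Feige et al. (1996).

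Our three copies, called *registers*, are arranged in a cycle, and each behaves like a stack. A register is filled from the output of its predecessor and is emptied once its successor is full. Six levels of priority suffice to enforce this behavior. Only one level involves numbers as large as $W$.

Fix an instance of SINK. After at most doubling $W$, we may assume that $\ell\ge2$ is even. Build a circuit $\Gamma$ with $O(s)$ nodes and with fan-in and fan-out at most two. List its nodes in topological order, beginning with an unused input, the *tag*, followed by the inputs $x_1,\dots,x_m$. Pairwise distinct gates of $\Gamma$ compute:

- the bits $y_1,\dots,y_m$ of $\sigma(x)$;
- the bits $b_1,\dots,b_\ell$ of $v(\sigma(x))$, most significant first;
- bits $d_1,\dots,d_\ell$, where $d_j=1$ if and only if the number formed by the first $j$ bits of $v(\sigma(x))$ exceeds the number formed by the first $j$ bits of $v(x)$.

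Thus $d_\ell=0$ exactly when $x$ is a sink.

Let $L$ be twice the number of nodes and let $H=L+\ell$. Both are even. A register has *positions* $1,\dots,H$, and each position has a *scope* of at most three nodes. Positions $2j-1$ and $2j$ are the *homes* of the $j$th node, and their scope consists of that node and its arguments. The scope of $L+1$ is $\{b_1,d_1,d_\ell\}$. For $j\ge2$, the scope of $L+j$ is $\{b_j,d_{j-1},d_j\}$.

A *label* of a position is a 0/1 assignment to its scope, subject to two restrictions. At a home of a gate, it must satisfy the equation of that gate. At position $L+1$, it must have $d_\ell=1$.

For each register $r\in\mathbb Z_3$, position $i$, and label $\alpha$ of $i$, introduce a variable $z_{r,i,\alpha}$. Write
$$Z_{r,i}=\sum_\alpha z_{r,i,\alpha},\qquad Z_{r,i}[g]=\sum_{\alpha:\,\alpha(g)=1}z_{r,i,\alpha}.$$
Two of these variables *conflict* in the following cases.

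- **(C1)** They are different labels of the same position of a register.
- **(C2)** They belong to positions $i<i'$ of equal parity in the same register, $i$ is a home of a node in the scope of $i'$, and they disagree on that node.
- **(C3)** They belong to the odd home of $y_j$ in register $r$ and the odd home of $x_j$ in register $r+1$, and they give $y_j$ and $x_j$ different values.
- **(C4)** They belong to position 1 of different registers and give the tag the same value.

For $i\ge2$, the *support* $P_{r,i,\alpha}$ is $z_{r,i-1,\alpha}$ if $i\le L$ and $i$ is even. Otherwise it is $Z_{r,i-1}$. Finally, introduce control variables $t_{r,1},\dots,t_{r,H}$, and let $t_{r,0}$ abbreviate $1-Z_{r+1,H}$. Figure 1 lists the six parts of the objective function, from highest to lowest priority.

$$
\begin{aligned}
\Phi_5&=-\sum_{\{z,z'\}\text{ in conflict}}zz'\\
\Phi_4&=-\sum_r\sum_{i=2}^H\sum_\alpha (H+1-i)\,z_{r,i,\alpha}\,(1-P_{r,i,\alpha})\\
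\Phi_3&=\sum_r\sum_{j=1}^{\ell}2^{\ell-j}\,Z_{r,L+j}[b_j]\,(1-Z_{r+1,L+j})\\
&\qquad-\sum_r\sum_{j=1}^{\ell-1}2^{\ell-j}\,Z_{r-1,L+j}\,\bigl(Z_{r,L+j}[d_j]-Z_{r,L+j+1}[d_j]\bigr)\\
\Phi_2&=\sum_r Z_{r,H}\,(1-2Z_{r+1,H})\\
\Phi_1&=-\sum_r\sum_{i=1}^H(H+1-i)\,(t_{r,i}+t_{r,i-1}-2t_{r,i}t_{r,i-1})\\
\Phi_0&=\sum_r\sum_{i=1}^H(2t_{r,i}-1)\,Z_{r,i}
\end{aligned}
$$

FIGURE 1. The six parts of the objective function

Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients of a polynomial. Put
$$\mu_0=1,\qquad \mu_h=4\sum_{j<h}\mu_j\|\Phi_j\|\quad(1\le h\le5),\qquad \Phi=\sum_{h=0}^5\mu_h\Phi_h .$$
A *state* is a 0/1 assignment to all variables. Between any two states, the terms of $\Phi$ below level $h$ change by at most $\mu_h/2$ in total. Hence $\Phi$ orders states lexicographically by $(\Phi_5,\dots,\Phi_0)$.

A state is *legal* if no two variables of value 1 conflict and every $z_{r,i,\alpha}$ of value 1 with $i\ge2$ has support 1. Legal states have $\Phi_5=\Phi_4=0$.

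**Lemma 2.1.** *Every local maximum of $\Phi$ is legal and satisfies $t_{r,i}=1-Z_{r+1,H}$ for all $r$ and $i$.*

*Proof.* If two variables of value 1 conflict, switching one off increases $\Phi_5$. So there are no conflicts, and by (C1) all sums $Z_{r,i}$ and all supports are 0 or 1. Switching off an unsupported variable at position $i$ keeps $\Phi_5=0$, gains $H+1-i$ in $\Phi_4$, and loses at most $H-i$ there. Thus the state is legal.

If $t_{r,i}\ne t_{r,i-1}$, flipping $t_{r,i}$ gains $H+1-i$ in $\Phi_1$ and loses at most $H-i$. It affects no higher level. □

In a legal state, the occupied positions of a register form an initial segment, whose length is the *height* of the register. Each occupied position has one label. The two homes of a node have the same label when both are occupied, and by (C2) every label agrees with the homes of the nodes in its scope. By induction along the topological order, all labels of a register are restrictions of a single evaluation of $\Gamma$. Conversely, three such initial segments form a legal state if they have no conflict of type (C3) or (C4).

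A register of height at least $L$ determines a point $x$, its *input*. The register is *active* if its height exceeds $L$, and *full* if its height is $H$. We use three facts about legal states:

- The input of an active register is not a sink.
- If registers $r$ and $r+1$ have height at least $L$ and $r$ has input $x$, then $r+1$ has input $\sigma(x)$, by (C3).
- At least one register is empty, by (C4), because there are only two tags.

A flip of a $z$-variable between legal states either extends a register by one position or shortens it by one. We call these flips *pushes* and *pops*. A nonempty register can always be popped. The next lemma shows that a value can be handed from one register to the next without any temporary loss.

**Lemma 2.2.** *Consider a legal state with registers $A$, $B=A+1$, and $C=A+2$, where $C$ is empty.*

*(i) If $B$ is full with input $x$, then $\Phi_3=v(\sigma(x))$, whatever the height of $A$.*

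*(ii) A push on $B$ does not decrease $\Phi_3$. If $A$ is full and the push makes $B$ full, it increases $\Phi_3$.*

*Proof.* Let $A$ and $B$ occupy $p$ and $q$ positions beyond $L$, respectively. Write $b_j,d_j$ for the bits in $B$, and $a_j$ for the value of node $b_j$ in $A$. The second sum in $\Phi_3$ can only receive a contribution from $r=B$ and $j=q$. Therefore
$$\Phi_3=\sum_{j\le q}2^{\ell-j}b_j+\sum_{q<j\le p}2^{\ell-j}a_j-\begin{cases}2^{\ell-q}d_q&\text{if }1\le q\le\min\{p,\ell-1\},\\0&\text{otherwise.}\end{cases}$$
Taking $q=\ell$ gives (i).

A push to a position at most $L$ leaves $\Phi_3$ unchanged. Consider a push to position $L+q$ with $q\ge1$, and let $x$ be the input of $B$. If $q>p$, the change is at least $2^{\ell-q}b_q\ge0$.

If $q\le p$, then $A$ is active, and the $a_j$ are the bits of $v(x)$. Put $d_0=0$. Since $d_\ell=1$, the change is
$$2^{\ell-q}\,(b_q-a_q+2d_{q-1}-d_q),$$
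plus an additional 1 if $q=\ell$. If $d_{q-1}=1$, the expression in parentheses is nonnegative. If $d_{q-1}=0$, then $v(\sigma(x))>v(x)$ forces the first $q-1$ bits of the two numbers to coincide. In that case $d_q=b_q-a_q$, and the expression is zero. This proves (ii). □

We can now establish correctness.

**Lemma 2.3.** *In every local maximum of $\Phi$, some register has height exactly $L$, an empty successor, and a sink as its input.*

*Proof.* By Lemma 2.1 the state is legal. The same lemma shows that a push on a register whose successor is not full increases $\Phi_0$, and so does a pop from a register whose successor is full. Pushes and pops at positions below $H$ leave $\Phi_1$ and $\Phi_2$ unchanged. The term $\Phi_2$ equals 1 if exactly one register is full, and 0 if none or two are.

Name the registers $A,B,C$ in cyclic order so that $C$ is empty and, unless all three are empty, $B$ is not.

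Suppose that $B$ is full. If $A$ is nonempty, pop $A$. By Lemma 2.2(i), $\Phi_3$ does not change. If $A$ was full, then $\Phi_2$ increases. Otherwise only $\Phi_0$ changes, and it increases. If $A$ is empty, push onto $C$ the tag that $B$ does not use. Again only $\Phi_0$ changes, and it increases. Each case contradicts local maximality.

So $B$ is not full. Every push on $B$ then improves $\Phi$. Indeed, it does not decrease $\Phi_3$, and below position $H$ it increases $\Phi_0$. At position $H$ it increases $\Phi_3$ if $A$ is full, and $\Phi_2$ if $A$ is not. Hence no push on $B$ is possible.

We check when this can happen. If $B$ is empty, then all registers are empty and either tag can be pushed. At the odd home of $x_j$, use the value of $y_j$ in $A$ if the odd home of $y_j$ is occupied there, and either value otherwise. At any other position, use the assignment given by the evaluation of $\Gamma$. It causes no conflict of type (C3), since $C$ is empty. It is a label unless the position is $L+1$ and $d_\ell=0$. Thus $B$ has height $L$ and its input is a sink. □

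We turn to the size of the construction. There are $\nu=O(s)$ variables. Each occurs in $O(1)$ monomials, because a position has at most eight labels and a node lies in $O(1)$ scopes. Moreover,
$$\|\Phi_0\|,\|\Phi_5\|=O(s),\qquad\|\Phi_1\|,\|\Phi_4\|=O(s^2),\qquad\|\Phi_2\|=O(1),\qquad\|\Phi_3\|=O(W).$$
Since $\mu_{h+1}\le5\mu_h\|\Phi_h\|$, we obtain $\mu_3=O(s^3)$ and $\|\Phi\|=O(s^3\mu_3W)$.

It remains to express $\Phi$ as a cut function with nonnegative weights. Give $z_{r,i,\alpha}$ the parity of $i$, and give $t_{r,i}$ for $i\ge1$ the parity of $i+1$. In Figure 1, every quadratic monomial with a negative coefficient joins variables of equal parity. Every one with a positive coefficient joins variables of opposite parity. For the monomials of $t_{r,1}Z_{r+1,H}$, this uses that $H$ is even.

Complement all odd variables, and call the resulting variables $\xi_1,\dots,\xi_\nu$. All quadratic coefficients are now nonpositive. From $-2\xi\xi'=|\xi-\xi'|-\xi-\xi'$ we get
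$$2\Phi=\text{const}+\sum_{u<u'}c_{uu'}\,|\xi_u-\xi_{u'}|+\sum_u e_u\xi_u$$
with integers $c_{uu'}\ge0$ and $e_u$.

Take vertices $1,\dots,\nu$ and $o_0,\dots,o_{2\nu}$. Join $u$ and $u'$ with weight $c_{uu'}$ whenever it is positive. Join $u$ with weight $|e_u|$ to $o_{2u}$ if $e_u>0$, and to $o_{2u-1}$ if $e_u<0$. Let $U_0=O(\|\Phi\|)$ be the total weight so far. Finally, add the path edges $o_{i-1}o_i$ with weights $2(2\nu+1-i)U_0$.

Call a cut *anchored* if it contains all path edges. If $o_{i-1}o_i$ is not cut, flipping $o_i$ gains at least $2U_0-U_0$. So every locally optimal cut is anchored. In an anchored cut, let $\xi_u=0$ mean that $u$ is on the side of $o_0$. The weight of the cut is then $2\Phi$ plus a constant, and flipping vertex $u$ flips $\xi_u$. The total weight of the graph is
$$U=O(\nu^2U_0)=O(s^5\mu_3W)=O(s^8W).\tag{2.1}$$
Together with Lemma 2.3, this proves our main theorem.

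**Theorem 2.4.** *There is a constant $\Delta$ with the following property. From an instance of SINK of size $s$ and range $W$, one can compute in polynomial time a graph with $O(s)$ vertices, maximum degree at most $\Delta$, and positive integer edge weights of sum $O(s^8W)$. From any cut of this graph that is locally optimal under flips, one can compute a sink in polynomial time.*

## 3. Lower Bounds

Call a polynomial-time reduction from SINK *weight-preserving* if every local optimum of the new instance yields a sink in polynomial time, and all objective values are nonnegative integers of size at most $s^{O(1)}W$.

**Observation 3.1.** *If SINK has a weight-preserving reduction to a problem with exponent $\theta$, then SINK has exponent $\theta$.*

*Proof.* Let $U=s^{O(1)}W$ bound the objective values, and take $\varepsilon=1/(U+1)$. No neighbor of an ε-local optimum is better by more than $\varepsilon U<1$. By integrality, it is a local optimum. □

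**Theorem 3.2.** *For $0<\theta<1$, the following statements are equivalent, both for deterministic and for bounded-error randomized algorithms.*

*(a) MAX CUT with flips on graphs of maximum degree at most $\Delta$ has exponent $\theta$.*

*(b) SINK has exponent $\theta$.*

*(c) Every linear combinatorial optimization problem in PLS has exponent $\theta$.*

*Proof.* Statement (a) is a special case of (c), and it implies (b) by Theorem 2.4 and Observation 3.1. To derive (c) from (b), we use the rounding of Orlin et al. (2004) and solve each of its phases as an instance of SINK.

Let $S$ be the current solution and $K=c(S)$. We may assume $K>0$. If $K=0$, then $S$ is optimal for minimization, while for maximization one call of IMPROVE either finishes or makes $K$ positive.

For minimization, put $q=\varepsilon K/(2n(1+\varepsilon))$ and $\hat c_e=\lceil c_e/q\rceil$. Call a set $X$ *admissible* if it is feasible and $\hat c(X)\le\hat c(S)$. For admissible $X$, let $v(X)=1+\hat c(S)-\hat c(X)$. Let $\sigma(X)$ be the neighbor that IMPROVE returns for $\hat c$, or $X$ itself if there is none. For all other $X$, let $v(X)=0$ and $\sigma(X)=S$.

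This instance has polynomial size and range $O(n/\varepsilon)$. A sink $X$ is admissible and locally optimal for $\hat c$, so $c(X)\le c(X')+nq$ for all $X'\in N(X)$. If $c(X)\ge K/2$, then $nq\le\varepsilon c(X)/(1+\varepsilon)$, and $X$ is an ε-local optimum. Otherwise we begin a new phase from $X$.

For maximization, put $q=\varepsilon K/n$ and $\hat c_e=\lfloor c_e/q\rfloor$. Now a feasible $X$ is admissible if $\hat c(X)\ge\hat c(S)$, and it has value $v(X)=1+\min\{\hat c(X),\lceil2n/\varepsilon\rceil\}$. The other definitions are unchanged. If a sink $X$ has $c(X)\ge2K$, we begin a new phase from it. Otherwise it is locally optimal for $\hat c$. Then $c(X)\ge(1-\varepsilon)K$, and every neighbor satisfies $c(X')\le c(X)+\varepsilon K\le c(X)/(1-\varepsilon)$.

Each new phase at least halves or doubles $K$, so there are polynomially many. Sinks can be recognized in polynomial time, so a randomized algorithm can be repeated to make the total error small. □

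We next show that these statements fail under two assumptions. The first is the *randomized Strong Exponential Time Hypothesis* (SETH; see Impagliazzo and Paturi 2001). It says that there is no $\gamma<1$ such that, for every $k$, satisfiability of $k$-CNF formulas in $n$ variables can be decided with bounded error in time $2^{\gamma n}n^{O(1)}$.

The second is the existence of *incrementally verifiable computation* for every deterministic Turing machine. A *claim* $(y_0,t,y)$ asserts that the machine gets from configuration $y_0$ to configuration $y$ in $t$ steps. For a security parameter $\lambda$, consider computations whose configurations have length at most $\lambda$, with $t\le2^\lambda$. Proofs have length bounded by a fixed polynomial in $\lambda$. We require a randomized key generator and deterministic algorithms VERIFY and UPDATE that receive the key. All three run in time polynomial in $\lambda$ and satisfy the following conditions.

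- *Incremental completeness.* VERIFY accepts the empty proof of $(y_0,0,y_0)$. UPDATE turns any accepted proof of a true claim about $t<2^\lambda$ steps into an accepted proof of the corresponding true claim about $t+1$ steps.
- *Soundness.* For every polynomial $T$ and every polynomial-size circuit family, the probability that the circuit, given a generated key, outputs an accepted proof of a false claim with $t\le T(\lambda)$ tends to zero as $\lambda$ grows.

Paneth and Pass (2022) construct incrementally verifiable computation from the learning with errors assumption; see also Devadas et al. (2022). We use only the properties listed above. The next proof follows Bitansky and Gerichter (2020).

**Lemma 3.3.** *If randomized SETH holds and incrementally verifiable computation exists, then SINK has no exponent $\theta<1$, even with randomization.*

*Proof.* Suppose that it has, with success probability amplified to $9/10$. Fix a machine that decides satisfiability by enumeration and then remains in its final configuration. On a $k$-CNF formula with $n$ variables, it starts in a configuration $y_0$, uses polynomial space, and finishes within $T=2^nn^{O(1)}$ steps. Generate a key for $\lambda=\lceil2^{\delta n}\rceil$, where the constant $\delta>0$ is chosen below. For large $n$, the configurations have length at most $\lambda$.

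Call a string *valid* if it encodes a triple $(t,y,\pi)$ such that $t\le T$ and $\pi$ is an accepted proof of $(y_0,t,y)$. A valid string has value $t+1$. Its successor is given by one machine step and UPDATE if $t<T$, and is the string itself if $t=T$. An invalid string has value 0, and its successor is $(0,y_0,\text{empty proof})$. Every sink is valid. By incremental completeness, a sink whose claim is true has $t=T$, and hence decides the formula.

The instance has size $\lambda^{O(1)}$ and range $O(T)$. We can build it and run the assumed algorithm in time $O(\lambda^aT^\theta)$, where $a$ depends on neither $\delta$ nor $k$. This time and $T$ are both polynomial in $\lambda$. By soundness, with the formula hardwired into the circuit, the probability of obtaining a sink with a false claim tends to zero.

With $\delta=(1-\theta)/(2a)$, we therefore decide satisfiability with bounded error in time $2^{(1+\theta)n/2}n^{O(1)}$ for every $k$. This contradicts randomized SETH. □

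Theorem 3.2 and Lemma 3.3 give the lower bound.

**Corollary 3.4.** *Assume randomized SETH and the existence of incrementally verifiable computation. Then, for every $\theta<1$, no algorithm finds an ε-local optimum of MAX CUT with flips in time $\varepsilon^{-\theta}$ times a polynomial in the input size. This holds even for randomized algorithms and graphs of maximum degree at most $\Delta$.*

The reduction only needs an exact local optimum. Under the same assumptions, the pseudopolynomial time bound for exact local search, a polynomial times the total weight $U$, therefore cannot be improved to a polynomial times $U^\theta$.

## 4. Extensions and Variants

We first give weight-preserving reductions to the other three problems. We then consider algorithms that are tied to a given starting cut.

### 4.1. Max 2Sat and Graph Partitioning

Here the standard reductions from MAX CUT suffice (cf. Schäffer and Yannakakis 1991).

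**Observation 4.1.** *SINK has weight-preserving reductions to MAX 2SAT with flips and to GRAPH PARTITIONING with swaps. In the former, every clause has two distinct variables, and every variable occurs in at most $2\Delta$ clauses.*

*Proof.* Start from the graph of Theorem 2.4, with weights $w$ of sum $U$. For MAX 2SAT, replace each edge $uv$ by the clauses $u\vee v$ and $\bar u\vee\bar v$, both of weight $w(uv)$. The satisfied weight is $U$ plus the weight of the cut.

For GRAPH PARTITIONING, give every vertex $u$ a twin $u'$ with $w(uu')=1$, and set $w=0$ on all remaining pairs. Give each pair $e$ the cost $U+1-w(e)$. All bisections cut equally many pairs, so minimizing cost amounts to maximizing $w$. If $u$ and $u'$ lie on one side, then some $v$ and $v'$ lie on the other, and swapping $u'$ with $v'$ is an improvement. Thus a local optimum separates all twins. Swapping $u$ with $u'$ then has the effect of flipping $u$. □

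### 4.2. The Traveling Salesperson Problem

The $k$-opt neighbors of a tour are the tours obtained by replacing at most $k$ edges. Like Krentel (1989) and Heimann et al. (2024), we start from a problem with bounded occurrences. To control all tours with few levels of weights, we pass through *linear forests*, which are edge sets that form vertex-disjoint paths.

**Theorem 4.2.** *For every fixed $k\ge18\Delta$, SINK has a weight-preserving reduction to the metric TSP with the $k$-opt neighborhood.*

*Proof.* We build a graph $G$ from the MAX 2SAT instance of Observation 4.1. For a variable $u$ with $f\ge1$ occurrences, take a cycle $C_u$ with edges numbered $0,\dots,4f-1$. Its even edges form a perfect matching that represents $u=0$, and its odd edges one that represents $u=1$. For occurrence $i\in\{0,\dots,f-1\}$, *mark* whichever of the edges $4i$ and $4i+1$ represents the value that makes this literal false. The marked edges are disjoint, and every unmarked edge of $C_u$ has an end that lies on no marked edge.

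Join each cycle vertex that lies on no marked edge to a new leaf by a *fixed* edge. For a clause with marked edges $pq$ and $p'q'$, add two vertices $o,o'$, the fixed edges $pp'$, $qo$, $q'o'$, and the *clause edge* $oo'$. Together with the two marked edges, these form the *hexagon* of the clause. The fixed edges are a perfect matching of $G$.

A clause edge has the weight of its clause. Cycle edges have weight $M$, which is one more than the total clause weight. Fixed edges have weight $5M$.

Consider an edge set consisting of all fixed edges, a matching in each $C_u$, and some clause edges. Its degrees are at most two. A vertex joined to a leaf therefore lies on no cycle of this set, and so no unmarked cycle edge does. Hence the set is a linear forest if and only if it contains no complete hexagon.

Call a linear forest $F$ in $G$ *stable* if no heavier linear forest $F'$ in $G$ has $|F'\setminus F|\le6\Delta$. A stable forest has the following properties.

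1. It contains every fixed edge. Otherwise, add that edge and delete the at most four edges that meet it, each of weight at most $M$.
2. It contains a perfect matching of every $C_u$. By property 1, its edges in $C_u$ form a matching. If this matching is not perfect, replace it by a perfect one and delete the clause edges of all clauses containing $u$. This gains at least $M$ and loses less than $M$.
3. It contains exactly the clause edges of the clauses satisfied by the assignment that these matchings represent. The edge of a falsified clause would complete a hexagon, while the edge of a satisfied clause can always be added.

Flipping a variable with $f$ occurrences requires at most $2f+f\le6\Delta$ new edges. It changes the weight of the forest by the change in satisfied weight. So a stable forest yields a locally optimal assignment.

The cities are the vertices of $G$ and three additional isolated vertices. Let $w(e)$ be the weight of $e$ in $G$, with $w(e)=0$ for nonedges, and give $e$ the length $10M-w(e)$. All lengths lie in $[5M,10M]$, so the triangle inequality holds. Every tour has length $O(sM)=s^{O(1)}W$.

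Let $T$ be a $k$-opt tour. Then $F=T\cap E(G)$ is a linear forest, because $T$ visits the isolated cities. It remains to show that $F$ is stable.

Suppose that a tour contains a linear forest $F_0$ of $G$, and that $F_0+xy$ is also a linear forest of $G$. Let $Q$ be the component of $F_0$ that contains $y$. It is a path ending in $y$, possibly a single vertex, and it avoids $x$. Cut $Q$ out of the tour and close the gap. The remaining tour has an edge at $x$ that is not in $F_0$. Insert $Q$ into that edge with $y$ next to $x$. The result is a tour that contains $F_0+xy$ and has at most three new edges.

If $F'$ witnessed that $F$ is not stable, we could start from $F\cap F'$ and insert the edges of $F'\setminus F$ in this way. This gives a tour $T'\supseteq F'$ with at most $18\Delta$ edges outside $T$. Since $w(T')\ge w(F')>w(F)=w(T)$, the tour $T'$ is shorter than $T$, a contradiction. □

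Observation 3.1 now applies to all three problems.

**Corollary 4.3.** *Theorem 3.2 and, under its two assumptions, Corollary 3.4 remain true when bounded-degree MAX CUT is replaced by MAX 2SAT with flips, GRAPH PARTITIONING with swaps, or the metric TSP with $k$-opt for any fixed $k\ge18\Delta$.*

### 4.3. Walks from a Given Cut

The scheme of Orlin et al. moves from neighbor to neighbor, but rounding allows its objective value to deteriorate by a fraction $O(\varepsilon)$. The graphs of Section 2 also resist walks of this kind. For a point $x$, let $\operatorname{end}(x)$ be the first sink in the sequence $x,\sigma(x),\dots$, and let $\operatorname{dist}(x)$ be the number of steps needed to reach it.

**Lemma 4.4.** *There is a constant $\eta>0$ with the following property. Let $\ell$ be even, and let $x_0$ be a non-sink with $v(\sigma(x_0))\ge W/2$. Let $S^0$ be an anchored cut whose state is legal, with one register full with input $x_0$ and the other two empty. Consider any sequence of flips from $S^0$ to a local optimum along which the cut weight stays above $(1-\eta s^{-5})c(S^0)$. This sequence has at least $\operatorname{dist}(x_0)-1$ flips, and the sink it yields is $\operatorname{end}(x_0)$.*

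*Proof.* By Lemma 2.2(i), the initial state has $\Phi_3\ge W/2$. We compare three kinds of cuts with $S^0$.

- In an anchored cut with a legal state and no active register, $\Phi_3=0$. The cut is lighter by at least $2(\mu_3W/2-\mu_3/2)\ge\mu_3W/2$.
- In an anchored cut with an illegal state, either $\Phi_5<0$, or $\Phi_5=0$ and $\Phi_4<0$. The cut is lighter by at least $\mu_4\ge4\mu_3\|\Phi_3\|\ge\mu_3W/2$.
- A cut that is not anchored is lighter by at least $U_0$. Any two anchored cuts differ by at most $U_0$, so the first case gives $U_0\ge\mu_3W/2$.

By (2.1), a small enough $\eta$ excludes all three kinds. Thus every state of the sequence is legal and has an active register.

The input of a register does not change while it is active. When a register becomes active, another one is already active. Their inputs are non-sinks, and one is the image of the other under $\sigma$. They therefore have the same value of $\operatorname{end}$, and their values of $\operatorname{dist}$ differ by one.

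In the final state, the register given by Lemma 2.3 is not active and its successor is empty. So its predecessor is active, with an input $x$ such that $\sigma(x)$ is the sink obtained. Hence this sink is $\operatorname{end}(x)=\operatorname{end}(x_0)$. Since $\operatorname{dist}(x)=1$, at least $\operatorname{dist}(x_0)-1$ activations have occurred. □

**Theorem 4.5.** *There is a constant $\eta'>0$ such that, for every sufficiently small $\varepsilon>0$, some weighted graph with $O(\log(1/\varepsilon))$ vertices and maximum degree at most $\Delta$ has a cut $S^0$ with the following property. Every sequence of flips from $S^0$ to an ε-local optimum along which the weight stays above $\bigl(1-\eta'/\log^5(1/\varepsilon)\bigr)c(S^0)$ has length*
$$\Omega\!\left(\frac{1}{\varepsilon\log^8(1/\varepsilon)}\right).$$

*Proof.* Take $m=\ell$, $v(x)=x$, $\sigma(x)=x+1\bmod W$, and $x_0=W/2$. Then $s=O(\ell)$ and $\operatorname{dist}(x_0)=W/2-1$. By (2.1), $U\le a\ell^82^\ell$ for a constant $a$. Choose the largest even $\ell$ with $a\ell^82^\ell<1/\varepsilon$. Every ε-local optimum is then a local optimum, and Lemma 4.4 applies. □

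This bound is unconditional. It is tight up to the polylogarithmic factor: since $c(S^0)\ge U/2$, only $O(1/\varepsilon)$ successive flips can each multiply the weight by more than $1/(1-\varepsilon)$.

Finally, suppose that an algorithm may compute in any way it likes, but must return a cut that iterative improvement could have reached. Time $1/\varepsilon$ times a polynomial suffices, by repeatedly making a flip that violates ε-local optimality. Here SETH alone gives the matching exponent.

**Theorem 4.6.** *Assume randomized SETH, and let $\theta<1$. Consider the task of finding an ε-local optimum of MAX CUT that is reachable from a given cut by improving flips. No algorithm solves it in time $\varepsilon^{-\theta}$ times a polynomial in the input size, even with randomization and on graphs of maximum degree at most $\Delta$.*

*Proof.* Let $\varphi$ be a CNF formula with $n$ variables, and let $\ell\in\{n+2,n+3\}$ be even. The points are pairs $(i,f)$ with $0\le i<2^{n+1}$ and $f\in\{0,1\}$, and $v(i,f)=W/2+i$. For $i<2^n$, read $i$ as an assignment and put $\sigma(i,f)=(i+1,f\vee\varphi(i))$. All other points are fixed by $\sigma$. The second component of $\operatorname{end}(0,0)$ tells whether $\varphi$ is satisfiable.

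Construct the cut $S^0$ of Lemma 4.4 for $x_0=(0,0)$, and take $\varepsilon=1/(U+1)$. Any correct output is a local optimum that reveals $\operatorname{end}(0,0)$. An algorithm with the stated running time would therefore decide satisfiability in time $2^{\theta n}|\varphi|^{O(1)}$. □

## References

Bitansky, N. and I. Gerichter (2020). On the cryptographic hardness of local search. In *Proceedings of ITCS 2020*.

Devadas, L., R. Goyal, Y. Kalai, and V. Vaikuntanathan (2022). Rate-1 non-interactive arguments for batch-NP and applications. In *Proceedings of FOCS 2022*.

Elsässer, R. and T. Tscheuschner (2011). Settling the complexity of local max-cut (almost) completely. In *Proceedings of ICALP 2011*. arXiv:1004.5329.

Feige, U., S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy (1996). Interactive proofs and the hardness of approximating cliques. *Journal of the ACM 43*, 268–292.

Heimann, S., H. P. Hoang, and S. Hougardy (2024). The $k$-Opt algorithm for the traveling salesman problem has exponential running time for $k\ge5$. In *Proceedings of ICALP 2024*.

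Heimann, S., H. P. Hoang, and S. Hougardy (2026). A near-complete resolution of the exponential-time complexity of $k$-opt for the traveling salesman problem. In *Proceedings of SODA 2026*.

Impagliazzo, R. and R. Paturi (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences 62*, 367–375.

Johnson, D. S., C. H. Papadimitriou, and M. Yannakakis (1988). How easy is local search? *Journal of Computer and System Sciences 37*, 79–100.

Kaznatcheev, A. and W. Volgering (2026). All ascents exponential from valued constraint graphs of pathwidth three. arXiv:2601.16156.

Krentel, M. W. (1989). Structure in locally optimal solutions. In *Proceedings of FOCS 1989*, pp. 216–221.

Michel, L. and A. Scott (2024). Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594.

Monien, B. and T. Tscheuschner (2010). On the power of nodes of degree four in the local max-cut problem. In *Proceedings of CIAC 2010*.

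Orlin, J. B., A. P. Punnen, and A. S. Schulz (2004). Approximate local search in combinatorial optimization. *SIAM Journal on Computing 33*, 1201–1214.

Paneth, O. and R. Pass (2022). Incrementally verifiable computation via rate-1 batch arguments. In *Proceedings of FOCS 2022*. Full version: Cryptology ePrint Archive, Paper 2023/1394.

Schäffer, A. A. and M. Yannakakis (1991). Simple local search problems that are hard to solve. *SIAM Journal on Computing 20*, 56–87.
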